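# Exact almost sure rates for kernel estimators under moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doukhan, Klesov and Lang (2010) stated that an $L^p$ bound of order $(nh^d)^{-1/2}$ for a kernel estimator at a point also holds almost surely, up to a factor $\ln^\varepsilon n$ with $\varepsilon>1/p$. We ask how the true worst-case factor depends on the kernel, for $p>2$, bandwidths $n^{-a}$ with $0<a<1/d$, and stationary data with a bounded density. If the bound is assumed for $nh^d\ge1$ and only for the kernel in use, the stated rate fails for every compactly supported Lipschitz kernel. If it is assumed for all such kernels, the exponent $1/p$ is exact when the gradient of the kernel is Hölder of order greater than $1/p$. The Epanechnikov kernel then loses exactly one more factor $\ln n$, and some $C^1$ kernels lose a power of $n$.

*AMS Subject Classifications:* 60F15, 60G10, 62G07.

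*Key words and phrases:* strong law of large numbers, rate of convergence, kernel estimators, moment inequalities, weak dependence.

## 1. Introduction

The maximal inequality of Móricz [16] and the method of Fazekas and Klesov [8] turn moment bounds for partial sums into strong laws. Doukhan, Klesov and Lang [5, Theorem 6] applied this scheme to kernel estimators. Their argument controls the sums for a fixed bandwidth, whereas the estimator uses a new bandwidth $h_n$ at each step. We determine the cost of this change. It depends on the smoothness of the kernel.

Put $N_n=nh_n^d$. The table gives the critical factor by which the almost sure stochastic error can exceed $N_n^{-1/2}$, for $p>2$, $h_n=n^{-a}$ and stationary data with a bounded density. In each entry, a larger exponent gives a valid rate and a smaller one does not.

| Kernel | $L^p$ bound for all Lipschitz kernels | $L^p$ bound for the kernel in use |
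|---|---|---|
| biweight | $\ln^{1/p}n$ | $N_n^{1/(6p+2)}$ |
| Epanechnikov | $\ln^{1+1/p}n$ | $N_n^{1/(4p+2)}$ |
| worst Lipschitz kernel | $N_n^{1/(2p+2)}$ | not treated |
| Gaussian | not treated | $\ln^{2/p}n$ |

For partial sums, exact normalizations under second moment conditions go back to Tandori [22]; see also Lee [14], and Cuny [3] for upper bounds in the stationary case. For kernel estimators, varying bandwidths are handled under independence by Hall [11] and by Einmahl and Mason [7], and under strong mixing by Alvarez and Pinto [1]. We know of no earlier exact rates under moment conditions alone.

Several of our devices are borrowed. The averaging over signs in Section 3.2 comes from the theory of unconditionally convergent series (see [2]). The one-sided derivative bound there is in the spirit of Hörmander [12]. The use of the Hilbert kernel goes back to Menshov [15], and Narayanan [17] used a random translate of it as the drift of conditionally independent signs. Randomly translated peaks are a classical way to test moment criteria for continuity (see [10]).

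## 2. Basic results

Throughout, $p>2$. We need the following case of a result of Móricz [16].

**Theorem 1.** *If $\mathbb E|\zeta_{i+1}+\dots+\zeta_{i+k}|^p\le k^{p/2}$ for all $i,k$, then $\mathbb E\max_{k\le n}|\zeta_1+\dots+\zeta_k|^p\le C_pn^{p/2}$.*

For independent centered variables, Rosenthal's inequality [19] reads
$$\mathbb E\Big|\sum\zeta_i\Big|^p\le C_p\Big(\sum\mathbb E|\zeta_i|^p+\Big(\sum\mathbb E\zeta_i^2\Big)^{p/2}\Big).$$
If $\sum\mathbb P(E_j)=\infty$, the Kochen–Stone lemma [13] gives
$$\mathbb P(\limsup E_j)\ge\limsup_n\frac{\big(\sum_{j\le n}\mathbb P(E_j)\big)^2}{\sum_{i,j\le n}\mathbb P(E_i\cap E_j)}.$$

We also use five classical facts.

- **(F1)** Convolution with $t^{-1}\mathbb I_{\delta<|t|<1}$ is bounded on $L^p(\mathbb R)$, uniformly in $\delta$ [21].
- **(F2)** There are signs $e_i$ such that $|\sum_{0\le i<2^l}e_iz^i|\le2^{(l+1)/2}$ for $|z|=1$ and all $l$ [20].
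- **(F3)** If $g\in L^2(\mathbb R)$ is nonzero and vanishes on a half-line, then $\int|\ln|\mathcal Fg(x)||(1+x^2)^{-1}dx<\infty$ [18].
- **(F4)** For an even integrable $u\ge0$, the quadratic form $\frac1{2\pi}\int_{-\pi}^\pi|\sum_{l=1}^Dx_le^{ilt}|^2u(t)\,dt$ has determinant at least $\exp(\frac D{2\pi}\int_{-\pi}^\pi\ln u)$ [9].
- **(F5)** A trigonometric polynomial $P$ of degree $D\ge1$ satisfies $\|P'\|_\infty\le D\|P\|_\infty$ and $\|P\|_\infty\le CD^{1/p}\|P\|_p$. A function that is analytic and bounded by $1$ in a fixed complex neighborhood of a segment is, on that segment, within $Ce^{-cD}$ of an algebraic polynomial of degree $D$ [4].

**Notation.** The Fourier transform is $\mathcal Fg(x)=\int g(t)e^{-itx}dt$. Positive constants $c,C$ may change from line to line. We write $B$ for the unit ball of $\mathbb R^d$, and $\mathcal L$ for the Banach space of Lipschitz functions on $\mathbb R^d$ that vanish outside $B$, with norm $\operatorname{Lip}\varphi$. The class $C^{1,\alpha}$ consists of the functions whose gradient is $\alpha$-Hölder on $\mathbb R^d$. We put $\Lambda_t(u)=(t-|u|)_+$.

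## 3. Density estimation

### 3.1. Assumptions and results

A *process* means a strictly stationary sequence $(X_i)_{i\in\mathbb Z}$ in $\mathbb R^d$ with a bounded marginal density $f$. A *kernel* is a function $K\in\mathcal L$ with $\int K=1$. Any other compact support reduces to this one by a dilation of the data.

Fix $0<a<1/d$ and put $h_n=n^{-a}$, $N_n=nh_n^d$. We estimate $f$ at the origin:
$$\widehat f_n=\frac1{N_n}\sum_{i=1}^nK(X_i/h_n),\qquad Z_n=\sqrt{N_n}\,(\widehat f_n-\mathbb E\widehat f_n).$$
Let $S_n(\varphi,h)=\sum_{i=1}^n\big(\varphi(X_i/h)-\mathbb E\varphi(X_0/h)\big)$, and consider the inequality
$$\|S_n(\varphi,h)\|_p\le C_\varphi\sqrt{nh^d}\qquad\text{for all }n\text{ and }0<h\le1\text{ with }nh^d\ge1.\tag{1}$$
Without the restriction $nh^d\ge1$, it would fail even for independent uniform data (take $n=1$ and $h\to0$). We use two assumptions.

- **(M)** Inequality (1) holds for every $\varphi\in\mathcal L$.
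- **(M$_K$)** Inequality (1) holds for $\varphi=K$.

The second is condition (16) of [5] with $Y_i\equiv1$. The first reflects the fact that moment inequalities such as those of [6] are proved for all Lipschitz kernels at once.

A positive nondecreasing sequence $(b_n)$ is *admissible* under an assumption if $Z_n/b_n\to0$ a.s. for every process satisfying that assumption.

**Theorem 2.** *Consider admissibility under* (M).

1. *If the kernel $K$ is in $C^{1,\alpha}$ with $1/p<\alpha\le1$, then $(b_n)$ is admissible if and only if*
$$\sum_n\frac1{nb_n^p}<\infty.\tag{2}$$

2. *If $K(u)=\chi(|u|)$, where $\chi'$ has bounded variation and at least one jump on $(0,\infty)$, then $(b_n)$ is admissible if and only if*
$$\sum_n\frac{\ln^pn}{nb_n^p}<\infty.\tag{3}$$

3. *Let $0<\alpha<1/p$ and $r=(p+1)/(1+\alpha)$. The condition*
$$\sum_n\frac{N_n^{(r-p)/2}}{nb_n^r}<\infty\tag{4}$$
*is sufficient for every kernel in $C^{1,\alpha}$, and necessary for some radial kernel in $C^{1,\alpha}$. With $r=p+1$ it is sufficient for every kernel. There is a radial $C^1$ kernel for which it is necessary with every $r\in(p,p+1)$.*

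**Theorem 3.** *Consider admissibility under* (M$_K$).

1. *For every kernel $K$, each admissible sequence satisfies*
$$\sum_n\frac{\ln n}{nb_n^p}<\infty.\tag{5}$$

2. *If $K$ is instead the standard Gaussian density, then (5) is necessary and sufficient.*

3. *If $K(u)=c_m(1-|u|^2)_+^m$ with an integer $m\ge1$, then (4) with $r=p+1/(m+1)$ is necessary and sufficient.*

Whenever one of these necessary conditions fails, we construct an ergodic process with $\limsup|Z_n|/b_n=\infty$ a.s. Its marginal law is uniform on $B$, and the densities of $(X_0,X_i)$, $i\ge1$, are uniformly bounded. In Theorem 2 and in case 3 of Theorem 3, it is also $\eta$-weakly dependent in the sense of [5], with $\eta(i)=\mathcal O(i^{-a(d+1)})$.

**Example 1.** Take $a=1/(2\rho+d)$, so that $\sqrt{N_n}=n^{\rho/(2\rho+d)}$. For the uniform marginal, $\widehat f_n$ is unbiased. Hence, for every kernel, the conclusion of [5, Theorem 6] fails under (M$_K$) when $1/p<\varepsilon\le2/p$. Under (M), the Epanechnikov and triangular kernels require $\varepsilon>1+1/p$. For the biweight kernel, every $\varepsilon>1/p$ works under (M) whenever the bias is $\mathcal O(h_n^\rho)$.

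Each of the series (2)–(5) has the form $\sum w_n/(nb_n^r)$, with $r=p$ except in (4). We keep this notation in the proofs. The weights are nondecreasing, and $w_{2n}\le Cw_n$ for $n\ge2$. So, for any integer $L\ge2$, the series converges if and only if
$$\sum_jw_{L^j}\,b_{L^j}^{-r}<\infty.\tag{6}$$

### 3.2. Maximal inequalities

Put $S_n^*(\varphi,h)=\max_{k\le n}|S_k(\varphi,h)|$. This is a seminorm in $\varphi$.

**Lemma 1.** *Under* (M), *we have $\|S_n^*(\varphi,h)\|_p\le C\operatorname{Lip}\varphi\,\sqrt{nh^d}$ for $\varphi\in\mathcal L$, $h\le1$ and $nh^d\ge1$. Under* (M$_K$), *the same holds for $\varphi=K$ if $K\ge0$, including the Gaussian case.*

**Proof.** By the uniform boundedness principle, we may take $C_\varphi=C\operatorname{Lip}\varphi$ in (1). Let $\operatorname{Lip}\varphi\le1$, and cut time into blocks of length $l=\lceil h^{-d}\rceil\le n$. Theorem 1, applied to the block sums, gives $\|\max_{k\le n/l}|S_{kl}(\varphi,h)|\|_p\le C\sqrt{n/l}$.

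Since $|\varphi|\le\Lambda_1$,
$$S_l^*(\varphi,h)\le S_l(\Lambda_1,h)+2l\,\mathbb E\Lambda_1(X_0/h).$$
The right side has bounded $L^p$ norm. The largest fluctuation within one of the at most $2n/l$ blocks therefore has norm at most $C(n/l)^{1/p}\le C\sqrt{nh^d}$. Under (M$_K$), use $K$ in place of $\Lambda_1$. ∎

In the rest of this subsection, $j$ is large, $n=2^j$, $h=h_n$ and $N=N_n$. Write $S^*(\varphi)=S_{2n}^*(\varphi,h)$, $K_\sigma=K(\cdot/\sigma)$ and
$$W_j=N^{-1/2}\sup_{1/2\le\sigma\le1}S^*(K_\sigma).$$
Then $|Z_k|\le W_j$ for $n\le k<2n$.

**Proposition 1.** *In each case where Theorem 2 or Theorem 3 asserts sufficiency,*
$$\mathbb P(W_j>y)\le C\big(w_ny^{-r}+y^{-p}+N^{-p/2}\big),\qquad y>0.\tag{7}$$

This proves all the sufficiency assertions. Indeed, (6) with $L=2$ implies $\sum b_{2^j}^{-p}<\infty$; in case (4), this is because it forces $b_{2^j}$ to grow geometrically. The Borel–Cantelli lemma then applies with $y=\varepsilon b_{2^j}$, for every $\varepsilon>0$.

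**Proof.** *Theorem 2, cases 1 and 3.* Let $\alpha=0$ stand for an arbitrary kernel. We have $\operatorname{Lip}(K_\sigma-K_{\sigma'})\le C|\sigma-\sigma'|^\alpha$. Put $\Gamma_l=2^{-l}\mathbb Z\cap[1/2,1]$. Joining each point of $\Gamma_i$ to a nearest point of $\Gamma_{i-1}$ and using Lemma 1, we get
$$\Big\|\max_{\sigma\in\Gamma_l}S^*(K_\sigma)\Big\|_p\le C\sqrt N\sum_{i=1}^l2^{i(1/p-\alpha)}.\tag{8}$$
If $\alpha>1/p$, letting $l\to\infty$ gives $\|W_j\|_p\le C$.

Let $\alpha<1/p$. The function $\sigma\mapsto K_\sigma(u)$ differs from its linear interpolation on $\Gamma_l$ by at most $C2^{-l(1+\alpha)}\mathbb I_B(u)$. The number of $i\le2n$ with $|X_i|\le h$ is at most $2S_{2n}(\Lambda_1,2h)+CN$. By (1), it is $\mathcal O(N)$ outside an event of probability at most $CN^{-p/2}$. Outside that event,
$$W_j\le N^{-1/2}\max_{\sigma\in\Gamma_l}S^*(K_\sigma)+C\sqrt N\,2^{-l(1+\alpha)}.$$
Choose the least $l\ge1$ for which the last term is at most $y/2$. By (8), the first term exceeds $y/2$ with probability at most
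$$Cy^{-p}2^{l(1-\alpha p)}\le Cy^{-p}\Big(1+(\sqrt N/y)^{(1-\alpha p)/(1+\alpha)}\Big).$$
The last exponent equals $r-p$, so (7) follows.

*Theorem 2, case 2.* With the finite measure $\mu=d\chi'$ on $(0,1]$, we have $K_\sigma=\sigma^{-1}\int\Lambda_{t\sigma}\,\mu(dt)$. It is thus enough to bound $\sup_{0\le t\le1}S^*(\Lambda_t)$.

Fix a level $l$ and put $\varphi_i=\Lambda_{i2^{-l}}-\Lambda_{(i-1)2^{-l}}$ for $1\le i\le2^l$. The gradients of these functions are carried by disjoint shells. Hence $\varphi^e=\sum e_i\varphi_i$ has Lipschitz constant at most $1$ for any signs $e_i$.

The function $\varphi_i$ is the average of $e_i\varphi^e$ over all choices of signs. So $\max_iS^*(\varphi_i)$ is at most the average of $S^*(\varphi^e)$, and by Lemma 1 its norm is at most $C\sqrt N$.

If $t\in2^{-j}\mathbb Z\cap[0,1]$, then $\Lambda_t$ is a sum of at most one function from each level $l=0,\dots,j$. Rounding $t$ to this grid changes $S^*(\Lambda_t)$ by at most $4$. Therefore $\|W_j\|_p\le Cj$.

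*Theorem 3, case 3.* Put $V_i=|X_i/h|^2$. For $k\le2n$ and $v\in[1/8,2]$, let
$$F_k(v)=\sum_{i=1}^k\big((v-V_i)_+^m-\mathbb E(v-V_0)_+^m\big)=c_m^{-1}v^mS_k(K,h\sqrt v).$$
The difference of order $m+1$ and step $\delta$ of $v\mapsto(v-x)_+^m$ is a B-spline in $x$. It is nonnegative, is supported between the extreme nodes, and has integral $m!\,\delta^{m+1}$. The density of $V_0$ is at most $Ch^d$ on $[1/8,2]$. Consequently, when all the nodes lie in this interval,
$$\sum_{i=0}^{m+1}(-1)^{m+1-i}\binom{m+1}iF_k(v+i\delta)\ge-CN\delta^{m+1}.$$

Let $x\in[1/4,1]$ and $\delta\le1/(8m+8)$. Taking $x$ as the last node bounds $F_k(x)$ from below. Taking it as the last but one bounds $F_k(x)$ from above. Thus
$$|F_k(x)|\le CN\delta^{m+1}+C\sum_{1\le|i|\le m+1}|F_k(x+i\delta)|.$$
Average this inequality over steps in $(0,\delta)$ and apply Hölder's inequality. This gives
$$W_j\le C\sqrt N\delta^{m+1}+C\delta^{-1/p}U,\qquad U^p=N^{-p/2}\int_{1/8}^2\max_{k\le 2n}|F_k|^p.$$
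By Lemma 1, $\mathbb EU^p\le C$. The choice $\delta=c\min\{1,(y/\sqrt N)^{1/(m+1)}\}$ yields (7).

*Theorem 3, case 2.* Now let $F_k(z)=\sum_{i=1}^k(e^{-zV_i/2}-\mathbb Ee^{-zV_0/2})$. For real $z>0$, this is a constant multiple of $S_k(K,h/\sqrt z)$. We need its supremum over $z\in[1,4]$.

Apply (1) with bandwidth $2h$. Outside an event of probability at most $CN^{-p/2}$, we get $|F_k(z)|\le CN$ for all $k\le2n$ and $\operatorname{Re}z\ge1/4$. By (F5), $F_k$ is then within distance $1$, on $[1/2,5]$, of a polynomial $P$ of degree at most $Cj$.

Map $[1/2,5]$ affinely onto $[-1,1]$ and apply (F5) to $P(\cos t)\sin t$. This gives $\sup_{[1,4]}|P|\le Cj^{1/p}\|P\|_{L^p[1/2,5]}$. Outside the exceptional event, therefore,
$$W_j^p\le Cj\Big(1+N^{-p/2}\int_{1/2}^5\max_{k\le 2n}|F_k|^p\Big).$$
Lemma 1 and Markov's inequality give (7). ∎

### 3.3. A stationary model

The counterexamples perturb the uniform law near the origin. Each perturbation is seldom present, lasts for a long time, and has a random dilation. The moment bound concerns a fixed bandwidth, so it averages over that dilation. The sequence $(h_n)$, however, passes through the bandwidth at which the perturbation has its largest effect.

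Let $\Theta$ be uniform on the unit sphere. For $\varphi\in\mathcal L$, or for the Gaussian density, define
$$\varphi^\circ(t)=e^{dt/2}\frac{\partial}{\partial t}\mathbb E\varphi(e^t\Theta),\qquad G\star\varphi(s)=\int G(t)\varphi^\circ(t+s)\,dt.$$
Then $|\varphi^\circ(t)|\le C_\varphi e^{-|t|}$. Also $K^\circ\not\equiv0$, because $\int K=1$.

Write $\|G\|_{\rm Lip}=\|G\|_\infty+\operatorname{Lip}G$. Fix an integer $L\ge2$, and put $n_j=L^j$ and $t_j=\ln h_{n_j}=-aj\ln L$.

**Proposition 2.** *For $j$ in a set $J$ of positive integers, let $q_j\in(0,1]$, and let $G_j$ be a Lipschitz function supported in $[-A_j,A_j]$. Assume that the intervals $I_j=t_j+[-A_j,A_j+1]$ lie in $(-\infty,0)$ and that*
$$\sum_{j:\,t\in I_j}N_{n_j}^{-1/2}e^{dA_j/2}\|G_j\|_{\rm Lip}\le\frac12\qquad\text{for all }t.\tag{9}$$
*Then there is an ergodic process, with uniform marginal on $B$ and uniformly bounded densities of $(X_0,X_i)$, $i\ge1$, that has the following properties.*

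1. *Inequality (1) holds for every $\varphi$ as above such that*
$$\sup_s\sum_jq_j\int_0^1|G_j\star\varphi(s+t_j+\tau)|^\theta d\tau<\infty\qquad\text{for }\theta=2,p.\tag{10}$$

2. *Suppose that $K$ satisfies (10), that $\sum q_j=\infty$, and that $|G_j\star K(0)|\ge\beta_j$ with $\beta_j/b_{n_j}\to\infty$. Then $\limsup|Z_n|/b_n=\infty$ a.s.*

3. *If the $I_j$ are disjoint and the $A_j$ are bounded, the process is $\eta$-weakly dependent with $\eta(i)=\mathcal O(i^{-a(d+1)})$.*

**Proof.** For each $j$, take a stationary chain of marks $(\xi_{j,i},\tau_{j,i})_{i\in\mathbb Z}$. The two coordinates of a mark are independent, $\tau$ is uniform on $[0,1]$, and
$$\mathbb P(\xi=1)=\mathbb P(\xi=-1)=q_j/2,\qquad\mathbb P(\xi=0)=1-q_j.$$
At each time, the mark is redrawn with probability $1/n_j$ and is otherwise kept. Different chains are independent.

Given all the marks, let the $X_i$ be independent and rotation invariant, with $\ln|X_i|$ having the density
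$$d\,e^{dt}+\sum_j\frac{\xi_{j,i}}{\sqrt{n_j}}\,\frac{\partial}{\partial t}\Big(e^{dt/2}G_j(t-t_j-\tau_{j,i})\Big),\qquad t<0.\tag{11}$$
The first term corresponds to the uniform law on $B$. Each term of the sum has integral zero and expectation zero. By (9), their absolute values add up to at most half of the first term. So (11) is a density, $X_0$ is uniform on $B$, and the joint densities are uniformly bounded.

Generate $\ln|X_i|$ as the quantile transform of an independent uniform variable $U_i$. Then $X_i$ is a fixed function of the present and past terms of an i.i.d. sequence of innovations. In particular, the process is stationary and ergodic.

*Property 1.* Integration by parts shows that the conditional mean of $\varphi(X_i/h)-\mathbb E\varphi(X_0/h)$ given the marks is $\sum_jD_{j,i}$, where
$$D_{j,i}=-\xi_{j,i}\sqrt{h^d/n_j}\;G_j\star\varphi(t_j+\tau_{j,i}-\ln h).\tag{12}$$
Write $S_n(\varphi,h)=R+\sum_j\Delta_j$, with $\Delta_j=\sum_{i=1}^nD_{j,i}$. Rosenthal's inequality, applied conditionally, gives
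$$\mathbb E(|R|^p\mid\text{marks})\le C\big((nh^d)^{p/2}+nh^d\big)\le C(nh^d)^{p/2}.\tag{13}$$

Given the redrawing times of chain $j$, we have $\Delta_j=\sum_kl_kD^{(k)}$. Here the $l_k$ are the lengths of its runs within $\{1,\dots,n\}$, and the $D^{(k)}$ are independent copies of the symmetric variable $D_{j,0}$. By the inequalities of Khintchine and Minkowski, the conditional $L^\theta$ norm of $\Delta_j$ is at most $C(\sum l_k^2)^{1/2}\|D_{j,0}\|_\theta$.

Let $\lambda_i$ be the length of the whole run containing $i$. Then $\sum l_k^2\le\sum_{i=1}^n\lambda_i$ and $\|\lambda_i\|_{p/2}\le Cn_j$. Hence, for $\theta=2,p$,
$$\mathbb E|\Delta_j|^\theta\le C(nh^d)^{\theta/2}q_j\int_0^1|G_j\star\varphi(t_j+\tau-\ln h)|^\theta d\tau.\tag{14}$$
The $\Delta_j$ are independent and centered. Rosenthal's inequality, with (10), (13) and (14), gives (1).

*Property 2.* Let $E_j$ be the event that $\xi_{j,1}\ne0$ and that mark $j$ is not redrawn at times $2,\dots,n_j$. These events are independent, and $\mathbb P(E_j)\ge q_j/e$. Put $\nu=\nu_j=\lceil n_je^{-\tau_{j,1}/a}\rceil$. Then
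$$e^{-1/a}n_j\le\nu\le n_j,\qquad|t_j+\tau_{j,1}-\ln h_\nu|\le C/n_j.$$
By (9), $\operatorname{Lip}(G_j\star K)\le C\sqrt{n_j}$. Take $(\varphi,n,h)=(K,\nu,h_\nu)$ in (12). On $E_j$, we obtain
$$|\Delta_j|/\sqrt{N_\nu}\ge e^{-1/(2a)}(\beta_j-C).$$

Conditionally on chain $j$, the time $\nu$ is fixed and the other chains keep their law. By (13) and (14), the remainder $Z_\nu-\Delta_j/\sqrt{N_\nu}$ has conditional $L^p$ norm at most $C$. So, for a small $c>0$ and all large $j$, the events $E_j'=E_j\cap\{|Z_{\nu_j}|\ge c\beta_j\}$ satisfy
$$\mathbb P(E_j')\ge(1-C\beta_j^{-p})\mathbb P(E_j),\qquad\mathbb P(E_i'\cap E_j')\le\mathbb P(E_i)\mathbb P(E_j)\quad(i\ne j).$$
Since $\beta_j\to\infty$, the Kochen–Stone lemma shows that almost surely infinitely many $E_j'$ occur. Finally, $b_{\nu_j}\le b_{n_j}=o(\beta_j)$.

*Property 3.* Define $X_i'$ by replacing the innovations up to time $0$ with independent copies. The event $\ln|X_i|\in I_j$ depends only on $U_i$ and has probability at most $Ch_{n_j}^d$. On this event, $|X_i-X_i'|\le Ch_{n_j}$, and $X_i=X_i'$ if mark $j$ was redrawn at one of the times $1,\dots,i$. If $\ln|X_i|$ lies in none of the $I_j$, then $X_i=X_i'$. Hence, for $i\ge1$,
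$$\mathbb E|X_i-X_i'|\le C\sum_jn_j^{-a(d+1)}e^{-i/n_j}\le Ci^{-a(d+1)}.$$
Let $g_1$ be a function of the past up to time $0$, with $|g_1|\le1$. Let $g_2$ be a Lipschitz function of $v$ coordinates with indices at least $i$. The coupling gives $|\operatorname{Cov}(g_1,g_2)|\le Cv\operatorname{Lip}g_2\,i^{-a(d+1)}$, as required. ∎

### 3.4. Perturbations with bounded support

Here we prove necessity in Theorem 2 and in case 3 of Theorem 3.

**Lemma 2.** *In each of these cases, with a suitable kernel in case 3 of Theorem 2, there is a number $A$ with the following property. For every small $\varepsilon>0$, some function $G$ supported in $[-A,A]$ satisfies $\|G\|_{\rm Lip}\le1$, $|G\star K(0)|\ge\varepsilon$ and*
$$\int_s^{s+1}|G\star\varphi|^p\le C_\varphi e^{-|s|}\omega(\varepsilon),\qquad s\in\mathbb R.\tag{15}$$
*Here $\omega(\varepsilon)=\varepsilon^p/\ln^p(1/\varepsilon)$ in case 2 of Theorem 2, and $\omega(\varepsilon)=\varepsilon^r$ otherwise. For Theorem 2, (15) holds for all $\varphi\in\mathcal L$. For Theorem 3, it holds for $\varphi=K$.*

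**Proof.** The left side of (15) involves only the restriction of $\varphi^\circ$ to $[s-A,s+A+1]$. The $L^2$, $L^p$ and $L^\infty$ norms of this restriction are at most $C_\varphi e^{-|s|}$.

*Theorem 2, case 1.* Take $G=\varepsilon G_0$, where $G_0$ is smooth and compactly supported, with $G_0\star K(0)=1$.

*Theorem 2, case 2.* The function $K^\circ$ has a jump of size $\gamma\ne0$ at some point $t^*$. Put $\delta=\sqrt\varepsilon$ and
$$g(t)=\Big(\frac t{\max(t^2,\delta^2)}-t\Big)\mathbb I_{|t|\le1}.$$
Then $\|g\|_{\rm Lip}\le3/\varepsilon$. Since $g$ is odd,
$$\int g(t)K^\circ(t^*+t)\,dt=(\gamma+o(1))\ln(1/\delta).$$
The function $g$ differs from the kernel in (F1) by a function of $L^1$ norm at most $2$. Convolution with $g$ is therefore bounded on $L^p$, uniformly in $\delta$. Take
$$G=\frac{2\varepsilon}{|\gamma|\ln(1/\delta)}\,g(\cdot-t^*).$$

*Theorem 2, case 3.* With the signs of (F2), put, for $l\ge1$,
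$$g_l(t)=\mathbb I_{[-2,-1]}(t)\,\sin(\pi t)\;2^{-l/2}\sum_{0\le i<2^l}e_i\cos\big(4\pi(2^l+i)t\big).$$
By (F2) and (F5), $|g_l|\le\sqrt2$ and $\operatorname{Lip}g_l\le C2^l$. The trigonometric sums have period $1/2$ and disjoint spectra, so $\int g_lg_{l'}=\frac14\mathbb I_{l=l'}$.

The Fourier transform of $\mathbb I_{[-2,-1]}(t)\sin(\pi t)$ is $\mathcal O((1+|x|)^{-2})$. Hence $\|\mathcal Fg_l\|_\infty\le C2^{-l/2}$. Plancherel's identity and the inequality $\int|F|^p\le\|F\|_\infty^{p-2}\int F^2$ now give
$$\int_s^{s+1}|g_l\star\varphi|^p\le C_\varphi e^{-|s|}2^{-l}.$$

Define
$$K(u)=K_0(u)-\int_{\ln|u|}^\infty e^{-dt/2}\sum_l\gamma_lg_l(t)\,dt,$$
where $K_0$ is smooth, radial and supported in $\{1/2<|u|<1\}$. Choose $K_0$ so that $\int K=1$. It can also be chosen to cancel any finite number of moments of positive order.

If $\gamma_l=2^{-\alpha l}$, then $K\in C^{1,\alpha}$, because $\sum_l2^{-\alpha l}\min(1,2^l\delta)\le C\delta^\alpha$. If $\gamma_l=l^{-2}$, then $K\in C^1$, and $\gamma_l\ge c_\alpha2^{-\alpha l}$ for every $\alpha>0$.

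In both cases, $G=c2^{-l}g_l$ has $\|G\|_{\rm Lip}\le1$ and $G\star K(0)\ge c'2^{-l(1+\alpha)}$. Take the largest $l$ for which the last quantity is at least $\varepsilon$. Then $2^{-l(p+1)}\le C\varepsilon^{(p+1)/(1+\alpha)}$, which gives (15).

*Theorem 3, case 3.* Let $\psi_0$ be smooth and supported in $[-1,1]$, with $\psi_0(0)=1$. For small $\delta$, put
$$\psi(v)=\delta^{m+1}\psi_0\big((v-1)/\delta\big),\qquad G(t)=c\,e^{-dt/2}\psi^{(m)}(e^{2t}).$$
For a small fixed $c$, we have $\|G\|_{\rm Lip}\le1$. Integration by parts and Taylor's formula give
$$G\star K(s)=-c\,c_me^{ds/2}\int\psi^{(m+1)}(v)(1-ve^{2s})_+^m\,dv=-c\,c_m\,m!\,e^{(2m+d/2)s}\psi(e^{-2s}).$$
This function is supported in $|s|\le C\delta$. Its supremum and its value at $0$ are both of order $\delta^{m+1}$. Take $\delta=C\varepsilon^{1/(m+1)}$. ∎

**Proof of necessity.** Choose $L$ with $a\ln L>2A+1$, and suppose that the series (6) diverges. There are numbers $\beta_j$ such that $\beta_j/b_{n_j}\to\infty$ and $\sum w_{n_j}\beta_j^{-r}=\infty$. Put
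$$q_j=\min(1,w_{n_j}\beta_j^{-r}),\qquad J=\{j\ge j_0:\ \beta_j^r\le j^2w_{n_j}\},\tag{16}$$
where $j_0$ is large. The discarded terms are summable, so $\sum_Jq_j=\infty$.

Let $c_0=e^{-dA/2}/2$ and $\varepsilon_j=\beta_j/(c_0N_{n_j}^{1/2})$. By (16), $\varepsilon_j\le e^{-cj}$ on $J$. Let $G_j$ be $c_0N_{n_j}^{1/2}$ times the function given by Lemma 2 for $\varepsilon_j$.

The intervals $I_j$ are disjoint subsets of $(-\infty,0)$, condition (9) holds, and $|G_j\star K(0)|\ge\beta_j$. In every case, $q_jN_{n_j}^{p/2}\omega(\varepsilon_j)\le C$. By (15), the $j$th term of (10) is thus at most $C_\varphi e^{-|s+t_j|}$ for $\theta=p$. By Hölder's inequality, it is at most $C_\varphi e^{-2|s+t_j|/p}$ for $\theta=2$. Hence (10) holds, and Proposition 2 applies. ∎

### 3.5. An arbitrary kernel

It remains to prove that (5) is necessary in cases 1 and 2 of Theorem 3. We have no formula for a suitable perturbation, so we obtain one by counting dimensions.

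**Lemma 3.** *Let $K$ be any kernel, or the Gaussian density. There is $C_0$ such that, for every large integer $T$, some function $G$ supported in $[-C_0T,C_0T]$ has $\|G\|_{\rm Lip}\le e^{C_0T}$, and $F=G\star K$ satisfies*
$$F(0)=\|F\|_\infty=1,\qquad\int F^2\le C_0/T,\qquad|F(s)|\le e^{-T}\ \text{ for }|s|\ge C_0T.$$

**Proof.** First,
$$\int_{-\pi T}^{\pi T}\ln|\mathcal FK^\circ|\ge-CT^2.\tag{17}$$
For $K\in\mathcal L$, this follows from (F3), since $K^\circ$ vanishes on $(0,\infty)$. For the Gaussian density, $|\mathcal FK^\circ(x)|=c\,|\Gamma(1+d/4-ix/2)|$, and (17) follows from Stirling's formula.

For $x\in\mathbb R^{T^2}$, put $G_x(t)=\sum_{l=1}^{T^2}x_l(1-|Tt-l|)_+$. This function is supported in $[0,T+1]$, and $\|G_x\|_{\rm Lip}\le3T|x|$. The quadratic form $Q(x)=\int(G_x\star K)^2$ is at most $C|x|^2$.

The Fourier transform of $(1-T|t|)_+$ is at least $c/T$ on $[-\pi T,\pi T]$. By Plancherel's identity,
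$$Q(x)\ge\frac cT\int_{-\pi}^\pi\Big|\sum_lx_le^{ilt}\Big|^2|\mathcal FK^\circ(Tt)|^2dt.$$
By (F4) and (17), $\det Q\ge e^{-CT^3}$. The $T^2$ eigenvalues of $Q$ are bounded above, so at least half of them exceed $e^{-C'T}$.

We thus obtain at least $T^2/2$ functions $G^{(i)}$, each of the form $G_x$ with $|x|\le e^{CT}$, such that the functions $F_i=G^{(i)}\star K$ are orthonormal. The continuous function $\Sigma=\sum_iF_i^2$ satisfies
$$\int\Sigma\ge T^2/2,\qquad\Sigma(s)\le e^{C_1T-2|s|},$$
where the second bound uses $|K^\circ(t)|\le Ce^{-|t|}$. Hence $\Sigma$ attains its maximum at a point $s_0$ with $|s_0|\le C_1T$, and $\Sigma(s_0)\ge cT$. Put
$$G=\frac1{\Sigma(s_0)}\sum_iF_i(s_0)\,G^{(i)}(\cdot-s_0).$$
Then $F(s)=\Sigma(s_0)^{-1}\sum_iF_i(s_0)F_i(s+s_0)$. So $F(0)=1$ and $\int F^2=1/\Sigma(s_0)$. By the Cauchy–Schwarz inequality, $F(s)^2\le\Sigma(s+s_0)/\Sigma(s_0)$. All the assertions follow if $C_0$ is large enough. ∎

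**Proof of necessity of (5).** Suppose that (5) fails. Choose $L$ with $a\ln L>1$. Define $\beta_j$, $q_j$ and $J$ as in (16), with $w_n=\ln n$ and $r=p$.

For $j\in J$ with $2^l\le j<2^{l+1}$, take the functions $G$ and $F$ of Lemma 3 for $T=\lfloor\delta2^l\rfloor$. Put $G_j=\beta_jG$ and $A_j=C_0T$. On $J$ we have $1\le\beta_j^p\le Cj^3$. So, for small $\delta>0$ and large $j_0$, we have $A_j+1\le|t_j|/2$, and the terms of (9) are at most $e^{-cj}$. Thus (9) holds.

Since $|F|\le1$, the $j$th term of (10) with $\varphi=K$ is at most
$$Cj\int_0^1F(s+t_j+\tau)^2d\tau$$
for both values of $\theta$. If $|s+t_j|\ge|t_j|/2$, this is at most $Cje^{-2T}$, which is summable in $j$.

The remaining indices satisfy $2s/3<|t_j|<2s$, so they correspond to at most three values of $l$. For each such $l$, the function $F$ is fixed and the intervals $s+t_j+[0,1]$ are disjoint. Their total contribution is at most $C2^l\int F^2\le C$.

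Hence $K$ satisfies (10). Since $G_j\star K(0)=\beta_j$, Proposition 2 completes the proof. ∎

## 4. Regression estimation

Let $(X_i,Y_i)$ be strictly stationary, and put $\widehat g_n=N_n^{-1}\sum_{i=1}^nY_iK(X_i/h_n)$. The Nadaraya–Watson estimator is $\widehat g_n/\widehat f_n$. We use the following assumption.

- **(R)** The variable $Y_0$ is bounded. The density $f$ is bounded, and is continuous and positive at $0$. Assumption (M) holds, and it also holds with $Y_i\varphi(X_i/h)$ in place of $\varphi(X_i/h)$.

**Theorem 4.** *Theorem 2 remains true if* (M) *is replaced by* (R) *and $Z_n$ is replaced by*
$$\sqrt{N_n}\,\Big(\frac{\widehat g_n}{\widehat f_n}-\frac{\mathbb E\widehat g_n}{\mathbb E\widehat f_n}\Big).$$
*The counterexamples can be chosen with independent uniform $X_i$ and with $Y_i=\pm1$.*

**Proof.** Condition (4) with $r=p+1$ holds for $b_n=\sqrt{N_n}$. Hence $\widehat f_n\to f(0)>0$ a.s.

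The proofs of Lemma 1 and Proposition 1 under (M) apply to the weighted sums, with each pointwise bound multiplied by $\|Y_0\|_\infty$. Sufficiency then follows from the identity
$$\frac{\widehat g_n}{\widehat f_n}-\frac{\mathbb E\widehat g_n}{\mathbb E\widehat f_n}=\frac1{\widehat f_n}\Big(\widehat g_n-\mathbb E\widehat g_n-\frac{\mathbb E\widehat g_n}{\mathbb E\widehat f_n}\big(\widehat f_n-\mathbb E\widehat f_n\big)\Big).$$

For necessity, keep the marks of Proposition 2. Let the $X_i$ be i.i.d. uniform on $B$ and independent of the marks. They satisfy (M) by Rosenthal's inequality.

Given the marks and the $X_i$, let the $Y_i$ be independent signs. Take the mean of $Y_i$ to be the ratio of the sum in (11) to the first term of (11), at $t=\ln|X_i|$. This ratio lies in $[-1/2,1/2]$.

Then $\mathbb E\widehat g_n=0$, and the conditional mean of $Y_i\varphi(X_i/h)$ given the marks is again $\sum_jD_{j,i}$. The proofs of properties 1 and 2 in Proposition 2 therefore apply to $\widehat g_n$. ∎

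**Remark 1.** The losses beyond (2) can be avoided by keeping the bandwidth equal to $h_{2^j}$ for $2^j\le n<2^{j+1}$. By Lemma 1 and the Borel–Cantelli lemma, condition (2) is then sufficient for every kernel under (M), and for every nonnegative kernel under (M$_K$).

**Remark 2.** Our examples show what does not follow from the moment inequalities alone. We do not claim that the rate of [5] fails under the explicit dependence conditions of its Section 4.2. We have not treated $p=2$, or the series test at $\alpha=1/p$. For the class of all Lipschitz kernels, we have found the critical power of $N_n$ but not an exact series test.

## References

[1] L. Alvarez and C. Pinto, A maximal inequality for local empirical processes under weak dependence, arXiv:2307.01328.

[2] G. Bennett, Unconditional convergence and almost everywhere convergence, *Z. Wahrsch. verw. Geb.*, **34** (1976), 135–155.

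[3] C. Cuny, Pointwise ergodic theorems with rate and application to limit theorems for stationary processes, arXiv:0904.0185.

[4] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[5] P. Doukhan, O. Klesov and G. Lang, Rates of convergence in some SLLN under weak dependence conditions, *Acta Sci. Math. (Szeged)*, **76** (2010), 683–695.

[6] P. Doukhan and G. Lang, Evaluation for moments of a ratio with application to regression estimation, *Bernoulli*, **15** (2009), 1259–1286.

[7] U. Einmahl and D. M. Mason, Uniform in bandwidth consistency of kernel-type function estimators, *Ann. Statist.*, **33** (2005), 1380–1403.

[8] I. Fazekas and O. Klesov, A general approach to the strong laws of large numbers, *Teor. Veroyatnost. i Primenen.*, **45** (2000), 568–583.

[9] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, 1958.

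[10] M. G. Hahn and M. J. Klass, Sample-continuity of square-integrable processes, *Ann. Probab.*, **5** (1977), 361–370.

[11] P. Hall, Laws of the iterated logarithm for nonparametric density estimators, *Z. Wahrsch. verw. Geb.*, **56** (1981), 47–61.

[12] L. Hörmander, A new proof and a generalization of an inequality of Bohr, *Math. Scand.*, **2** (1954), 33–45.

[13] S. Kochen and C. Stone, A note on the Borel–Cantelli lemma, *Illinois J. Math.*, **8** (1964), 248–251.

[14] Y. W. Lee, Exact universal normalizations for the Gál–Koksma lemma, arXiv:2609.18198.

[15] D. Menchoff, Sur les séries de fonctions orthogonales, *Fund. Math.*, **4** (1923), 82–105.

[16] F. Móricz, Moment inequalities and the strong laws of large numbers, *Z. Wahrsch. verw. Geb.*, **35** (1976), 299–314.

[17] S. Narayanan, Pairwise independent random walks can be slightly unbounded, arXiv:1807.04910.

[18] R. E. A. C. Paley and N. Wiener, *Fourier Transforms in the Complex Domain*, Amer. Math. Soc., 1934.

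[19] H. P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.*, **8** (1970), 273–303.

[20] W. Rudin, Some theorems on Fourier coefficients, *Proc. Amer. Math. Soc.*, **10** (1959), 855–859.

[21] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[22] K. Tandori, Über die orthogonalen Funktionen I, *Acta Sci. Math. (Szeged)*, **18** (1957), 57–130.
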